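\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{defi}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\CV}{\operatorname{CVaR}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Which Risk Measures Admit Lossless Quadratic Constraints for Neural Network Verification?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recent method verifies a neural network by bounding its loss with a quadratic function of the input, and then computing the worst-case Conditional Value-at-Risk (CVaR) of that quadratic under known mean and covariance. The argument is sound for every monotone risk measure. This paper determines when it is lossless. Among all law-invariant monetary risk measures, convex or not, the lossless ones are exactly those of the form $\inf_\beta\{\beta+\gamma(\E(Y-\beta)^+)\}$, with $\gamma$ in an explicit class of functions convex on $(0,\infty)$. The positively homogeneous members are precisely the CVaRs. For every coherent risk measure we compute the exact factor lost by one quadratic constraint. For spectral risk measures with weights at most $1/\eps$, the largest factor lost by $k$ constraints is exactly $\eps^{-1/k}$. Finally, allowing a monotone transformation of the quadratic removes the gap on bounded losses exactly when the risk measure, assumed lower semicontinuous, is quasi-concave under mixing.
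\end{abstract}

\begin{IEEEkeywords}
Conditional value-at-risk, distributionally robust optimization, neural network verification, quadratic constraints, spectral risk measures.
\end{IEEEkeywords}

\section{INTRODUCTION}

A safety requirement for an uncertain system has to say how frequent small losses are weighed against rare large ones. CVaR \cite{RU00} averages the worst fraction of outcomes. A designer may instead want a blend of the mean and the tail, limits at several risk levels, or a smooth weighting of all quantiles \cite{Art99,Ace02}. Such a choice is useful only if the resulting requirement can be verified.

For neural networks, Kishida \cite{Kis25} combined the quadratic constraints (QCs) of Fazlyab et al.\ \cite{Faz22,Faz19} with worst-case CVaR over a mean--covariance ambiguity set. A linear matrix inequality (LMI) shows that the loss lies below a quadratic function of the input, and monotonicity transfers a risk bound from the quadratic to the loss. That paper remarks that other coherent risk measures could be used, and prefers CVaR for computational reasons. We ask what the substitution would cost in accuracy: \emph{for which risk measures does the passage through a quadratic lose nothing?}

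The closest earlier work falls into three groups.
\begin{itemize}
\item[(i)] Moment bounds. Quadratic majorants are exact for expectations \cite{Isi62}, and the argument of Zymler, Kuhn and Rustem \cite{ZKR13} extends this to CVaR. For linear losses, Li \cite{Li18} showed that a worst-case law-invariant coherent risk equals a worst-case CVaR at an adjusted level. Reformulations for utility and distortion criteria appear in \cite{NSU10,CLM}.
\item[(ii)] Characterizations of CVaR and its relatives, based on portfolio concentration \cite{WZ21}, Bayes risk \cite{EMWW21}, or axioms for certainty equivalents \cite{BLV26}. The convex risk measures that we find form a proper subclass of the adjusted Expected Shortfalls of Burzoni, Munari and Wang \cite{BMW22}.
\item[(iii)] Tighter descriptions of the activation functions, up to complete families of QCs \cite{Noo24} and exact conic formulations \cite{Bro22}. The gap studied here persists even when the activations are described exactly.
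\end{itemize}
To our knowledge, neither the class of lossless risk measures nor the size of the gap outside that class has been determined.

\begin{table*}[t]
\centering
\caption{Exactness of quadratic certificates under mean--covariance ambiguity.}
\label{tab:cmp}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{3.6cm}|p{3.6cm}|p{5cm}|p{3.4cm}|}
\hline
\textbf{Certificate}&\textbf{Risk measures considered}&\textbf{Lossless for}&\textbf{Factor lost}\\ \hline
One quadratic \cite{Isi62,ZKR13}&Mean and CVaR&Both&$1$\\ \hline
One quadratic (this paper)&All&Exactly the measures $\rho_\gamma$ of Definition~\ref{def:adm}&$1/h(\eps)$, if coherent\\ \hline
$k$ quadratics (this paper)&Spectral&Exactly the mixtures of at most $k$ CVaRs&$\eps^{-1/k}$ in the worst case\\ \hline
One quadratic and a monotone link (this paper)&Lower semicontinuous, with bounded losses&Exactly those quasi-concave under mixing&Not studied\\ \hline
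\end{tabular}
\end{table*}

This paper contributes the following results (Table~\ref{tab:cmp}).
\begin{itemize}
\item We classify all risk measures for which one QC is lossless, without assuming convexity or homogeneity (Theorem~\ref{thm:main}). This yields a new characterization of CVaR.
\item We find the exact price of one QC for every coherent risk measure (Theorem~\ref{thm:price}), and the exact worst-case price of $k$ QCs for spectral ones (Theorem~\ref{thm:k}).
\item We determine when a nested family of confidence sets generated by one quadratic is lossless (Theorem~\ref{thm:link}).
\end{itemize}

Section~\ref{sec:pre} collects definitions and known tools. Section~\ref{sec:main} states the results, and Section~\ref{sec:app} applies them to reachability and classification. Section~\ref{sec:conc} concludes. The proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
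We write $y^+=\max\{y,0\}$ and $\bar x=[x^\top,1]^\top$, and $e_j$ is the $j$th unit vector. A \emph{quadratic} is a function $q(x)=x^\top\Pi x+2\theta^\top x+b$ with $\Pi$ symmetric. Inequalities between functions hold on all of $\RR^n$. CPWL stands for continuous piecewise linear with finitely many pieces. The variable $U$ is uniform on $(0,1)$, and $B_p$ is a Bernoulli variable with mean $p$.

\subsection{Worst-Case Risk Measures}
\begin{defi}
A \emph{risk measure} is a real functional $\rho$ on random variables with finitely many values that depends only on the law, is monotone, and satisfies $\rho(0)=0$ and $\rho(Y+c)=\rho(Y)+c$. It is \emph{coherent} if it is also convex and positively homogeneous.
\end{defi}

Every risk measure respects stochastic order and is $1$-Lipschitz in the supremum norm. For $\eps\in(0,1]$ let
\[
\CV_\eps(Y)=\inf_{\beta}\{\beta+\eps^{-1}\E(Y-\beta)^+\},
\]
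and put $\CV_0(Y)=\max Y$. A \emph{spectral} risk measure \cite{Ace02} is given by a nonincreasing probability density $\varphi$ on $(0,1)$:
\begin{equation}\label{eq:spec}
\rho(Y)=\max\E[\varphi(U)Y],
\end{equation}
where the maximum is over all couplings of $U$ and $Y$. For $Y\ge0$ this equals $\int_0^\infty h(\PP(Y>y))\,dy$, with $h(p)=\int_0^p\varphi$.

Let $\cP$ be the set of finitely supported distributions on $\RR^n$ with mean $\mu$ and covariance $\Sigma\succ0$, and let $\Omega=\E[\bar x\bar x^\top]$. The worst-case risk of $L:\RR^n\to\RR$ is
\[
R(L)=\sup_{\PP\in\cP}\rho(L(x)),\qquad x\sim\PP.
\]
Finite support only spares us a convention for unbounded variables. By Richter's theorem \cite{Ric57}, any distribution can be replaced by a finitely supported one with the same first two moments and the same probabilities for finitely many given events. Hence admitting all distributions leaves $R(L)$ unchanged for measurable $L$ bounded below, if $\rho$ is extended by continuity and then by truncation from above. The upper bounds \eqref{eq:sdp1} and \eqref{eq:sdpk} below hold for every distribution with the given moments.

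We use two classical results.

\begin{prop}[Moment duality \cite{Isi62}]\label{prop:dual}
Let $v:\mathcal X\to\RR^d$ and $g:\mathcal X\to\RR$, and let $w$ be interior to the convex hull of $v(\mathcal X)$. If the supremum of $\E g$ over finitely supported laws with $\E v=w$ is finite, it equals
$\min\{\lambda_0+\lambda^\top w:\lambda_0+\lambda^\top v\ge g\}$.
In particular, if $|g|$ is bounded by a quadratic, then $\sup_\cP\E g$ is the minimum of $\E q$ over quadratics $q\ge g$.
\end{prop}

\begin{prop}[Minimax \cite{Mor64}]\label{prop:mm}
Let $F(\beta,z)$ be finite, convex in $\beta\in\RR$, and concave in $z$ on a convex set. If $F(\beta,z_0)\to\infty$ as $|\beta|\to\infty$ for some $z_0$, then $\inf_\beta\sup_zF=\sup_z\inf_\beta F$.
\end{prop}

\section{Lossless Risk-Aware Verification}\label{sec:main}

\subsection{Preparations}
Let $f$ be a feed-forward ReLU network and $S$ a symmetric matrix. As in \cite{Kis25}, a specification is described by a \emph{network loss}
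\[
L(x)=\begin{bmatrix}x\\f(x)\\1\end{bmatrix}^\top S\begin{bmatrix}x\\f(x)\\1\end{bmatrix}.
\]
Network losses grow at most quadratically, and they include all CPWL functions \cite{Aro18}. In the LMI of \cite{Faz22,Kis25},
\begin{equation}\label{eq:lmi}
M_{\rm in}(P)+M_{\rm mid}(Q)+M_{\rm out}(S)\preceq0,
\end{equation}
the matrix $P$ describes the input and $Q$ is a valid QC for the activations. We need only the consequence $L(x)\le-\bar x^\top P\bar x$ of \eqref{eq:lmi}.

\begin{defi}
The bound available from $k$ QCs is
\[
R_k(L)=\inf\{R(\min\nolimits_{i\le k}q_i):\ q_i\ge L\text{ quadratic}\}.
\]
We call $\rho$ \emph{lossless} if $R_1(L)=R(L)$ for every $n$ and every network loss on $\RR^n$.
\end{defi}

Always $R\le R_k\le R_1$. No choice of $P$ and $Q$ in \eqref{eq:lmi} certifies a risk below $R_1(L)$, so our lower bounds apply to every family of activation QCs. Our upper bounds concern the passage through quadratics. A restricted family of activation QCs may add conservatism of its own.

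An affine change of input preserves quadratics and network losses. None of the results therefore depends on $\mu$ or $\Sigma$.

\subsection{Classification of Lossless Risk Measures}
\begin{defi}\label{def:adm}
A function $\gamma:[0,\infty)\to[0,\infty]$ is \emph{admissible} if $\gamma(0)=0$, $\gamma(a)-a$ is nondecreasing, and $\gamma$ is left-continuous and convex on $(0,\infty)$. We write
\begin{equation}\label{eq:rg}
\rho_\gamma(Y)=\inf_{\beta\in\RR}\{\beta+\gamma(\E(Y-\beta)^+)\}.
\end{equation}
\end{defi}

\begin{thm}\label{thm:main}
For a risk measure $\rho$ the following are equivalent.
\begin{itemize}
\item[(a)] $\rho$ is lossless.
\item[(b)] $R_1(L)=R(L)$ for every $n$ and every bounded CPWL function $L$ on $\RR^n$.
\item[(c)] $\rho=\rho_\gamma$ for an admissible $\gamma$.
\end{itemize}
If $\rho$ is convex, it suffices that (b) hold in one dimension $n\ge1$. A positively homogeneous risk measure is lossless if and only if it is $\CV_\eps$ for some $\eps\in[0,1]$.
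\end{thm}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

The proof gives two further formulas. First, with $G(t)=\sup_{a>0}\{ta-\gamma(a)\}$,
\begin{equation}\label{eq:adj}
\rho_\gamma(Y)=\min\Big\{\max Y,\ \sup_{t\ge1}[\CV_{1/t}(Y)-G(t)]\Big\}.
\end{equation}
If $\gamma$ is continuous at $0$, then $G\ge0$ and the term $\max Y$ can be dropped. In that case $\rho_\gamma$ is an adjusted Expected Shortfall \cite{BMW22} whose penalty is convex in the \emph{reciprocal} of the risk level. Second, unless $\gamma(a)-a$ is constant for $a>0$,
\begin{equation}\label{eq:sdp1}
\begin{aligned}
R(L)=\inf\{&\beta+\gamma(\Tr(\Omega N)):\\
&N\succeq0,\ L\le\beta+\bar x^\top N\bar x\}.
\end{aligned}
\end{equation}
These are the constraints of the CVaR program. Only the scalar objective changes.

The convexity condition excludes natural requirements. Consider the two-level measure $\rho=\max\{\CV_{\eps_1},\CV_{\eps_2}-\delta\}$, with $0<\eps_2<\eps_1$ and $\delta>0$. By the proof, the only candidate is $\gamma(a)=\max\{a/\eps_1,a/\eps_2-\delta\}$. Take $\eps_2<p<\eps_1$ and $M=\delta/(1-p/\eps_1)$. Then $\rho(MB_p)=M-\delta<M-G(1/p)\le\rho_\gamma(MB_p)$, so $\rho$ is not lossless.

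\subsection{The Price of One QC}
For a coherent $\rho$ define
\begin{equation}\label{eq:h}
h(p)=\rho(B_p),\qquad \frac1\eps=\sup_{0<p\le1}\frac{h(p)}p,
\end{equation}
where $h(0)$ means $\lim_{p\downarrow0}h(p)$. We call $\eps\in[0,1]$ the \emph{level} of $\rho$. For spectral measures $h$ is the function introduced after \eqref{eq:spec}, and $1/\eps=\sup\varphi$.

Let $\kappa_k(\rho)$ be the least $C$ such that $R_k(L)\le C\,R(L)$ for all nonnegative network losses on $\RR^n$. It is $\infty$ if there is no such $C$.

\begin{thm}\label{thm:price}
For every coherent $\rho$ and every $n\ge1$,
\[
\kappa_1(\rho)=1/h(\eps).
\]
\end{thm}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

Table~\ref{tab:price} evaluates this formula. Expectiles lose less than a factor $2$, whereas a blend of the mean and a CVaR can lose an arbitrarily large factor.

\begin{table*}[t]
\centering
\caption{Exact price of one QC. Here $\alpha,\lambda\in(0,1)$ and $\tau\in[1/2,1)$.}
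\label{tab:price}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Risk measure&$h(p)$&Level $\eps$&$\kappa_1$\\ \hline
$\CV_\alpha$&$\min\{p/\alpha,1\}$&$\alpha$&$1$\\
$\E Y+\lambda\E(Y-\E Y)^+$&$p+\lambda p(1-p)$&$1/(1+\lambda)$&$(1+\lambda)^2/(1+\lambda+\lambda^2)<4/3$\\
Expected maximum of $m$ independent copies&$1-(1-p)^m$&$1/m$&$1/(1-(1-1/m)^m)<e/(e-1)$\\
$\tau$-expectile&$p/(p+\eps(1-p))$&$(1-\tau)/\tau$&$2-\eps$\\
$(1-\lambda)\E+\lambda\CV_\alpha$&$(1-\lambda)p+\lambda\min\{p/\alpha,1\}$&$1/(1-\lambda+\lambda/\alpha)$&$1/(\lambda+(1-\lambda)\eps)$\\
Proportional hazards&$p^\alpha$&$0$&$\infty$\\ \hline
\end{tabular}
\end{table*}

\subsection{Several QCs}
\begin{thm}\label{thm:k}
Fix $n\ge1$ and $k\ge1$.
\begin{itemize}
\item[(a)] A spectral $\rho$ satisfies $R_k=R$ on all network losses if and only if it is a convex combination of at most $k$ CVaRs.
\item[(b)] For $\eps\in(0,1]$, the supremum of $\kappa_k(\rho)$ over spectral $\rho$ of level $\eps$ equals $\eps^{-1/k}$.
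\item[(c)] If $\rho$ is coherent with level $0$ and $h(0)=0$, then $\kappa_k(\rho)=\infty$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

Thus, for $0<\eps<1$, exactly $\lceil\ln(1/\eps)/\ln C\rceil$ QCs are needed to guarantee a factor $C>1$ for all spectral measures of level $\eps$.

The positive statements are constructive. If $\varphi(U)$ takes finitely many values $\varphi_j$, with probabilities $\pi_j>0$, then
\begin{equation}\label{eq:sdpk}
\begin{aligned}
R(L)=\min\Big\{&\Tr(\Omega H)+\textstyle\sum_j\pi_jd_j:\\
&\varphi_jL\le\bar x^\top H\bar x+d_j\ \text{ for all }j\Big\}.
\end{aligned}
\end{equation}
Each constraint with $\varphi_j>0$ can be enforced by one copy of \eqref{eq:lmi}, which gives a semidefinite program. Dual formulas of this type are known \cite{Li18,NSU10,CLM}. The new parts of Theorem~\ref{thm:k} are the converse in (a) and statements (b) and (c).

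\subsection{One QC with a Monotone Link}
The method of \cite{Faz19} bounds the output on a single confidence ellipsoid. One may instead bound the loss on every sublevel set of a quadratic. This leads to
\[
R_{\rm link}(L)=\inf\{R(\psi\circ q):\ \psi\circ q\ge L\},
\]
where $q$ is quadratic and $\psi:\RR\to\RR$ is nondecreasing.

We now regard $\rho$ as a function of the law. Call it \emph{lower semicontinuous} if, for each finite set of values, it is lower semicontinuous in the probabilities.

\begin{thm}\label{thm:link}
Let $\rho$ be lower semicontinuous. Then $R_{\rm link}=R$ on all bounded network losses, in all dimensions, if and only if
\begin{equation}\label{eq:qc}
\rho(\lambda F^0+(1-\lambda)F^1)\ge\min\{\rho(F^0),\rho(F^1)\}
\end{equation}
for all finitely supported laws $F^0,F^1$ and all $\lambda\in(0,1)$.
\end{thm}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

Spectral measures satisfy \eqref{eq:qc} because $h$ is concave. Value-at-Risk and expectiles satisfy it because $\rho>v$ is a linear condition on the law. Coherence does not imply it. For
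$\rho=\max\{\CV_{0.5},\tfrac12\E+\tfrac12\CV_{0.1}\}$,
the laws $(0.5,0.5,0)$ and $(0.9,0,0.1)$ on $\{0,1,2\}$ have risks $1$ and $1.1$, while their average has risk $0.925$.

\section{Applications}\label{sec:app}

\subsection{Closed-loop Reachability}
For the next state $y=Ax+Bf(x)$ and a shape $E\succ0$, the ellipsoidal loss $y^\top E^{-1}y$ is a nonnegative network loss. Passing through $k$ quadratics therefore inflates the radius of the risk-aware ellipsoid by at most $\sqrt{\kappa_k(\rho)}$.

For half-space specifications a gap appears with a single neuron. Let $n=1$, $\mu=0$, $\Sigma=1$ and $f(x)=x^+$, and take $L=y=-x+2f(x)=|x|$. The standard QC $f(f-x)=0$ gives $y^2=x^2$. Hence \eqref{eq:lmi} proves
\[
y\le q_\tau(x):=x^2/(2\tau)+\tau/2\qquad(\tau>0).
\]
Take $\rho=0.9\,\E+0.1\CV_{0.01}$. Then $\varphi(U)$ is $10.9$ with probability $0.01$, and $0.9$ otherwise. By the Cauchy--Schwarz inequality and its equality case,
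\[
R(L)=\|\varphi\|_2=\sqrt{1.99}\approx1.41.
\]
Every quadratic majorant of $|x|$ has $\Pi>0$ and $4\Pi b\ge1$. By \eqref{eq:markov} below, its worst-case risk is at least $b+10.9\,\Pi$, with equality for $q_\tau$. Therefore
\[
R_1(L)=\sqrt{10.9}\approx3.30.
\]
Two LMIs, with $\tau_j=\varphi_j/\|\varphi\|_2$, recover the exact value through \eqref{eq:sdpk}.

\subsection{Classifications}
A class $c$ is safe against a competitor $i$ when $R(f_i-f_c)<0$. For $\rho=\rho_\gamma$, some quadratic majorant always witnesses this inequality.

For any other risk measure, Theorem~\ref{thm:main} provides a bounded CPWL function $L$ and a number $v$ with $R(L)<v<R_1(L)$. The two-class network with scores $f_c=v$ and $f_i=L$ is then safe with a positive margin. Yet \eqref{eq:lmi} cannot certify it, for any realization of the network and any activation QCs.

\section{Conclusions and Future Works}\label{sec:conc}
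CVaR is the only positively homogeneous risk measure for which a risk-aware QC is lossless. Without homogeneity, the lossless measures are exactly the $\rho_\gamma$. Each other coherent measure pays an explicit factor, and for spectral measures $k$ QCs reduce the worst factor from $1/\eps$ to its $k$th root.

For $k\ge2$ and non-spectral coherent measures of positive level, we have shown only $\kappa_k\le1/h(\eps)$. The exact value remains open, as does the classification when higher moments are known.

\section*{APPENDIX}
Throughout, $\mu=0$ and $\Sigma=I$.

\subsection*{A. Auxiliary Lemmas}
The \emph{profile} of a risk measure $\rho$ is
\[
\gamma(a)=\sup\{\rho(Z):Z\ge0,\ \E Z=a\}.
\]
Clearly $\gamma(0)=0$. Adding constants to $Z$ shows that $\gamma(a)-a$ is nondecreasing. Since $\rho(\lambda Z)\to\rho(Z)$ as $\lambda\uparrow1$, the profile is left-continuous, and hence lower semicontinuous. Formula \eqref{eq:rg} defines a risk measure for this $\gamma$, convex or not. From $Y\le\beta+(Y-\beta)^+$ we get
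\begin{equation}\label{eq:dom}
\rho\le\rho_\gamma .
\end{equation}

The first lemma is in the spirit of the rank-one decomposition of Sturm and Zhang \cite{SZ03}.

\begin{lem}\label{lem:markov}
Let $q$ be a quadratic with $a=\Tr\Pi>0$, and let $Z\ge0$ be finitely valued with $\E Z=a$. Then $q(x)$ has the law of $b+Z$ under some $\PP\in\cP$.
\end{lem}
\begin{IEEEproof}
Use an orthonormal eigenbasis of $\Pi$. Let $V$ be uniform on $\{\pm1\}^n$ and independent of $Z$. Then $V^\top\Pi V=a$ and $\E VV^\top=I$.

Given $(V,Z)$ with $Z>0$, the equation $at^2+2(\theta^\top V)t=Z$ has one positive and one negative root. Let $T$ take these two values, with conditional mean zero. Put $T=0$ if $Z=0$.

Then $x=TV$ satisfies $q(x)=b+Z$ and $\E x=0$. Taking conditional means in the equation gives $\E[T^2\mid V,Z]=Z/a$. Hence $\E xx^\top=I$.
\end{IEEEproof}

A quadratic that is bounded below has $\Pi\succeq0$, and it is constant if $\Tr\Pi=0$. Every such quadratic therefore satisfies
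\begin{equation}\label{eq:markov}
R(q)\ge b+\gamma(\Tr\Pi).
\end{equation}

We next encode an arbitrary law in a network. For $s\in(0,1)$, let $\chi_s$ be the even CPWL function that is $0$ on $[0,1]$, is $1$ on $[s^{-1/2},\infty)$, and is affine in between. Let $Y$ take the values $y_0<\dots<y_d$ with probabilities $p_j>0$, where $1\le d\le n$. Define
\[
L_{Y,s}(x)=y_0+\max_{1\le j\le d}(y_j-y_0)\,\chi_s(\sqrt{p_j}\,x_j).
\]

\begin{lem}\label{lem:code}
For every risk measure, with profile $\gamma$,
\[
R(L_{Y,s})\le\rho(Y),\qquad R_1(L_{Y,s})\ge\rho_\gamma(y_0+s(Y-y_0)).
\]
\end{lem}
\begin{IEEEproof}
For $y\ge y_0$ and $\PP\in\cP$, Chebyshev's inequality gives
\[
\PP(L_{Y,s}>y)\le\sum_{j:\,y_j>y}\PP(p_jx_j^2>1)\le\sum_{j:\,y_j>y}p_j.
\]
So $Y$ stochastically dominates $L_{Y,s}(x)$, which proves the first claim.

Let $q\ge L_{Y,s}$. Then $\Pi\succeq0$ and $b\ge y_0$. Averaging $q$ over the two points $\pm e_j/\sqrt{sp_j}$ gives $\Pi_{jj}\ge sp_j(y_j-b)^+$. Hence $\Tr\Pi\ge s\,\E(Y-b)^+$. By \eqref{eq:markov}, and by taking $\beta=b$ in \eqref{eq:rg},
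\[
R(q)\ge\rho_\gamma(b+s(Y-b))\ge\rho_\gamma(y_0+s(Y-y_0)).
\]
\end{IEEEproof}

Realize $Y$ as a nonincreasing step function on $(0,1)$. For $p\in(0,1]$, let $Y_p$ be obtained by averaging it separately over $(0,p)$ and $(p,1)$. On $(0,p)$ the value of $Y_p$ is $\CV_p(Y)$. The last two lemmas are standard.

\begin{lem}\label{lem:avg}
If $\rho$ is convex, then $\rho(Y_p)\le\rho(Y)$.
\end{lem}
\begin{IEEEproof}
Rotate each interval cyclically by the fractions $0,1/M,\dots,(M-1)/M$ of its length. This gives $M$ variables with the law of $Y$. Their average has risk at most $\rho(Y)$ and tends uniformly to $Y_p$ as $M\to\infty$.
\end{IEEEproof}

\begin{lem}\label{lem:atom}
For $z\ne0$, some $\PP\in\cP$ gives $z$ the mass $p=1/(1+\|z\|^2)$. Some $\PP\in\cP$ gives positive mass to $0$.
\end{lem}
\begin{IEEEproof}
Take $x=z$ with probability $p$, and otherwise $x=-z/\|z\|^2+w$. Here $w\perp z$ is finitely valued and symmetric, with covariance $(I-zz^\top/\|z\|^2)/(1-p)$. For the origin, mix a point mass with a rescaled member of $\cP$.
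\end{IEEEproof}

\subsection*{B. Proof of Theorem \ref{thm:main}}
Clearly (a) implies (b).

\emph{Step 1: (b) gives $\rho=\rho_\gamma$ for the profile $\gamma$.}
By Lemma~\ref{lem:code} and (b), $\rho_\gamma(y_0+s(Y-y_0))\le\rho(Y)$. Let $s\uparrow1$ and use \eqref{eq:dom}.

\emph{Step 2: (b) makes the profile convex on $(0,\infty)$.}
Suppose it does not. Then $\gamma$ exceeds one of its finite chords somewhere, and by lower semicontinuity it does so on an open set. At the endpoints of a component of this set, $\gamma$ is on or below that chord. Passing to these endpoints, we obtain $0<a_2<a_1$ such that $\gamma$ lies strictly above its chord over $[a_2,a_1]$ at every interior point.

Put $\gamma_i=\gamma(a_i)$ and
\[
\bar a=\frac{a_1+a_2}2,\quad \bar\gamma=\frac{\gamma_1+\gamma_2}2,\quad \Delta=\frac{\gamma_1-\gamma_2}2>0.
\]
Define $g(u)=\min\{2\bar au-\gamma_1,\ \bar au-\bar\gamma\}$ for $u\ge0$. Choose bounded CPWL functions $L_j\le g(x^2)$ on $\RR$ that converge pointwise to $g(x^2)$. Then
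\begin{align*}
&\tfrac12(L_j+\gamma_1)^++\tfrac12(L_j+\gamma_2)^+\\
&\qquad=\max\{0,\tfrac12(L_j+\gamma_1),L_j+\bar\gamma\}\le\bar ax^2 .
\end{align*}
So for each $\PP\in\cP$ there is an $i$ with $\E(L_j+\gamma_i)^+\le a_i$. Using \eqref{eq:dom} with $\beta=-\gamma_i$ gives $R(L_j)\le0$.

By (b) and \eqref{eq:markov}, there are quadratics $q_j\ge L_j$ with $b_j+\gamma(\Pi_j)\le1/j$. Since $b_j\ge L_j(0)$ and $0\le\Pi_j\le\gamma(\Pi_j)$, the pairs $(b_j,\Pi_j)$ are bounded. Let $(b,a)$ be a limit point. Lower semicontinuity, and averaging $q_j$ over $\pm\sqrt u$, give
\[
b+\gamma(a)\le0,\qquad b+au\ge g(u)\quad(u\ge0).
\]
Letting $u\to\infty$ gives $a\ge\bar a$. Taking $u=0$ gives $\gamma(a)\le\gamma_1$, so $a\le a_1$. At $u=\Delta/\bar a$ we have $g(u)=-\gamma_2$, and therefore
\[
\gamma(a)\le\bar\gamma+(a-\bar a)\frac{\Delta}{\bar a}\le\bar\gamma+(a-\bar a)\frac{\Delta}{a_1-\bar a}.
\]
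The right side is the chord, so $a<a_1$ is impossible. At $a=a_1$ the second inequality is strict because $a_2>0$, and we get $\gamma_1<\gamma_1$. This contradiction completes the proof that (b) implies (c).

\emph{Step 3: formula \eqref{eq:adj}.}
Let $\gamma$ be admissible and $c=\gamma(0+)$. If $c=\infty$, then $\rho_\gamma(Y)=\max Y$ and \eqref{eq:adj} holds. In this case Lemma~\ref{lem:atom} gives $R(L)=\sup L=R_1(L)$.

Assume $c<\infty$. Let $\gamma_+$ be $\gamma$ with its value at $0$ changed to $c$. It is closed and convex, and $\gamma_+(a)-a$ is nondecreasing. By biconjugation,
\begin{equation}\label{eq:bic}
\gamma_+(a)=\sup_{t\ge1}\{ta-G(t)\}.
\end{equation}
Separating $\beta\ge\max Y$ from $\beta<\max Y$ shows that $\rho_\gamma(Y)$ is the smaller of $\max Y$ and $\inf_\beta\{\beta+\gamma_+(\E(Y-\beta)^+)\}$.

Insert \eqref{eq:bic} and exchange $\inf_\beta$ with $\sup_t$. The exchange is trivial if $G$ is finite on $[1,\infty)$ only at $t=1$. Otherwise Proposition~\ref{prop:mm} applies, because $\beta+t\,\E(Y-\beta)^+$ is coercive for $t>1$. This proves \eqref{eq:adj}.

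\emph{Step 4: (c) implies (a).}
We may assume $c<\infty$. Put $W(t)=\sup_\cP\CV_{1/t}(L)$ and
\[
v=\min\Big\{\sup L,\ \sup_{t\ge1}[W(t)-G(t)]\Big\}.
\]
Let $v'<v$. Choose $t$ and $\PP_0\in\cP$ with $\CV_{1/t}(L)-G(t)>v'$. By Lemma~\ref{lem:atom}, choose $\PP_1\in\cP$ charging a point where $L>v'$. CVaR is concave in the distribution. Under $(1-\eta)\PP_0+\eta\PP_1$ with small $\eta>0$, both terms in \eqref{eq:adj} therefore exceed $v'$. Hence $R(L)\ge v$.

It remains to show $R_1(L)\le v$. Constant majorants give $R_1(L)\le\sup L$. Let $\mathcal T=\{t>1:G(t)<\infty\}$. If $\mathcal T$ is empty, then $\rho_\gamma\le\E-G(1)$, and Proposition~\ref{prop:dual} gives $R_1(L)\le W(1)-G(1)$.

Otherwise the closed convex function $G$ is right-continuous at $1$, so the supremum in \eqref{eq:bic} may be taken over $\mathcal T$. Let $D(\beta)=\sup_\cP\E(L-\beta)^+$, a finite convex function. As in \cite{ZKR13}, Proposition~\ref{prop:dual} gives $N\succeq0$ with $L\le\beta+\bar x^\top N\bar x$ and $\Tr(\Omega N)=D(\beta)$. This majorant has worst-case risk at most $\beta+\gamma(D(\beta))$. Thus
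\begin{align*}
R_1(L)&\le\inf_\beta\sup_{t\in\mathcal T}\{\beta+tD(\beta)-G(t)\}\\
&=\sup_{t\in\mathcal T}\{W(t)-G(t)\}.
\end{align*}
The equality uses Proposition~\ref{prop:mm} twice, first with $z=t$ and then with $z=\PP$. This proves (a) and \eqref{eq:sdp1}.

\emph{Step 5: convex and homogeneous measures.}
Let $\rho$ be convex, and let (b) hold in one dimension. Step 1 still gives $\rho=\rho_\gamma$ on variables with at most two values. The profile $\gamma(a)=\sup\{\rho(aZ):Z\ge0,\ \E Z=1\}$ is convex on $[0,\infty)$. It is therefore admissible, with $c\in\{0,\infty\}$. By Lemma~\ref{lem:avg}, $\rho(Y)\ge\rho_\gamma(Y_p)$ for all $p$.

If $c=0$, then $G\ge0$, and \eqref{eq:adj} with $p=1/t$ gives $\rho(Y)\ge\CV_{1/t}(Y)-G(t)$ for every $t\ge1$. If $c=\infty$, a small $p$ gives $\rho(Y)\ge\max Y$. In both cases $\rho\ge\rho_\gamma$, so (c) holds.

Finally, a positively homogeneous $\rho$ has $\gamma(a)=a\gamma(1)$ for $a>0$. Then $\rho_\gamma=\CV_{1/\gamma(1)}$. Conversely, every CVaR is of the form (c).\hfill$\blacksquare$

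\subsection*{C. Proof of Theorem \ref{thm:price}}
A finitely valued $Z\ge0$ is a nonnegative combination of the indicators of its upper level sets. Coherence gives
\[
\rho(Z)\le\int_0^\infty\rho(\mathbf 1\{Z>z\})\,dz\le\E Z/\eps
\]
whenever $\E Z>0$. The variables $(a/p)B_p$ show that this is sharp. So $\gamma(a)=a/\eps$ for $a>0$, and $\rho\le\rho_\gamma=\CV_\eps$.

For $Y\ge0$, Lemma~\ref{lem:avg} gives $\rho(Y)\ge\rho(Y_p)\ge h(p)\CV_p(Y)$. Take $p=\eps$, or let $p\downarrow0$ if $\eps=0$. Since CVaR is lossless, for $h(\eps)>0$ and every network loss $L\ge0$,
\[
R_1(L)\le\sup_\cP\CV_\eps(L)\le R(L)/h(\eps).
\]
For the converse, apply Lemma~\ref{lem:code} to $Y=B_p$ with $p\in(0,1)$ and $p\ge\eps$. It gives $R(L_{Y,s})\le h(p)$ and $R_1(L_{Y,s})\ge s$. Let $s\uparrow1$, with $p=\eps$ or $p\downarrow0$ as before. For $\eps=1$ the lower bound is trivial.\hfill$\blacksquare$

\subsection*{D. Proof of Theorem \ref{thm:k}}
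Write $m=\min_{i\le k}q_i$. The square root of a nonnegative quadratic on $\RR$ is the Euclidean norm of an affine map. In particular it is convex, and
\begin{equation}\label{eq:three}
\sqrt{q(y)}\le\sqrt{q(x)}+\frac yz\sqrt{q(z)}\qquad(0<x\le y\le z).
\end{equation}
If $m\ge0$ and $\rho$ is coherent, Lemma~\ref{lem:atom} also gives
\begin{equation}\label{eq:test}
R(m)\ge m(xe_1)\,h\big(1/(1+x^2)\big)\qquad(x>0).
\end{equation}

\emph{Part (c).}
Fix $\eta\in(0,1)$. By hypothesis we can choose $p_1>\dots>p_{2k+1}>0$ such that $h_j=h(p_j)$ satisfies
\[
h_{j+1}\le\eta h_j,\qquad h_j/p_j\le\eta\,h_{j+1}/p_{j+1}.
\]
Let $L=\sum_j\chi_{1/4}(\sqrt{p_j}\,x_1)/h_j$. Chebyshev's inequality and subadditivity give $R(L)\le2k+1$. At $z_j=2/\sqrt{p_j}$ we have $L(z_je_1)\ge1/h_j$.

Suppose that all $q_i\ge L$ and $R(m)\le C$. Subadditivity gives $h(p_j/5)\ge h_j/5$, so \eqref{eq:test} yields $m(z_je_1)\le5C/h_j$. One of the $k$ quadratics attains the minimum at three indices $j<l<r$. Apply \eqref{eq:three} to it and multiply by $\sqrt{h_l}$:
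\[
1\le\sqrt{5C}\left(\sqrt{\frac{h_l}{h_j}}+\sqrt{\frac{h_l/p_l}{h_r/p_r}}\right)\le2\sqrt{5C\eta}.
\]
Thus $R_k(L)\ge1/(20\eta)$, and $\eta$ is arbitrary.

\emph{Part (a), sufficiency.}
A spectral measure is a convex combination of at most $k$ CVaRs exactly when $\varphi(U)$ almost surely takes at most $k$ positive values. By \eqref{eq:spec}, $R(L)$ is then the supremum of $\E[\varphi_JL(x)]$ over joint laws of $(x,J)$ with the given moments and $\PP(J=j)=\pi_j$.

Apply Proposition~\ref{prop:dual} on this product space. Take for $v$ the monomials of degrees one and two in $x$, together with the indicators of all labels but one. The result is \eqref{eq:sdpk}.

For an optimal $(H,d)$, put $q_j=(\bar x^\top H\bar x+d_j)/\varphi_j$ whenever $\varphi_j>0$. Each $q_j$ majorizes $L$, and their minimum $m$ satisfies the constraints of \eqref{eq:sdpk} in place of $L$. Hence $R(m)\le R(L)$.

\emph{Part (a), necessity.}
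By (c) we may assume that $\varphi$ is bounded. Put $\sigma=\|\varphi\|_2$ and $L=|x_1|$. The Cauchy--Schwarz inequality gives $R(L)\le\sigma$. Suppose that the law of $\varphi(U)/\sigma$ has $k+1$ positive support points. Enclose them in the interiors of disjoint compact intervals $I_0,\dots,I_k\subset(0,\infty)$.

There is a $\delta>0$ such that no quadratic $q\ge|x|$ on $\RR$ has $q(x)-x<\delta$ at points of two different intervals. Indeed, $\sqrt{q(x)-x}$ is the norm of an affine map and is at least $\sqrt2$ at $x=-1$. But $-1$ is an affine combination of any two such points, with uniformly bounded coefficients. Consequently, if all $q_i\ge L$, then for each fixed $(x_2,\dots,x_n)$ there is an interval $I_l$ on which $m-x_1\ge\delta$.

Let $\varphi^M$ be the average of $\varphi$ over each of $M$ equal cells, and let $\sigma_M=\|\varphi^M\|_2$. Take $x_1=\pm\varphi^M(U)/\sigma_M$ and $x_j=\pm1$ for $j\ge2$, with independent fair signs. This law is in $\cP$, and \eqref{eq:spec} gives
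\[
R(m)\ge\sigma_M+\frac\delta2\min_l\E\big[\varphi(U)\mathbf 1\{\varphi^M(U)/\sigma_M\in I_l\}\big].
\]
The right side does not depend on the $q_i$. As $M\to\infty$ we have $\varphi^M\to\varphi$ almost everywhere and $\sigma_M\to\sigma$. By Fatou's lemma the lower limit of the right side exceeds $\sigma$. Hence $R_k(L)>R(L)$.

\emph{Part (b), upper bound.}
For $\eps=1$ the measure is the expectation, so assume $\eps<1$. Put $r=\eps^{-1/k}$. The ratio $h(p)/p$ is continuous and nonincreasing, from $r^k$ to $1$. Choose $0=p_0<\dots<p_k=1$ with $h(p_j)/p_j=r^{k-j}$ for $j\ge1$.

The linear interpolant $\tilde h$ of $h$ at these points is concave and has at most $k$ pieces. It defines a mixture $\tilde\rho$ of at most $k$ CVaRs. On $(p_{j-1},p_j]$,
\[
r^{k-j}\le\tilde h(p)/p\le h(p)/p\le r^{k-j+1}.
\]
Hence $\tilde\rho\le\rho\le r\tilde\rho$ on nonnegative variables. By (a), every network loss $L\ge0$ satisfies
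\[
R_k(L)\le r\tilde R_k(L)=r\tilde R(L)\le rR(L).
\]

\emph{Part (b), lower bound.}
Fix $1\le C<\eps^{-1/k}$. For small $\alpha>0$, take the spectral measure with
\[
h(p)=\min\{p/\eps,\ p^{1-\alpha}\},
\]
which has level $\eps$. Let $I=[1/\alpha,\eps^{-1/(2\alpha)}]$. Choose a CPWL function $L$ of $x_1$ such that $0\le L\le|x_1|^{2-2\alpha}$ everywhere and $L\ge(1-\alpha)x_1^{2-2\alpha}$ on $I$.

Here $\varphi=1/\eps$ on $(0,\eps^{1/\alpha})$, and $\varphi(u)\le u^{-\alpha}$ elsewhere. By H\"older's inequality,
\[
R(L)\le\|\varphi\|_{1/\alpha}\le\big(1+\alpha^{-1}\ln(1/\eps)\big)^\alpha=1+o(1)
\]
as $\alpha\downarrow0$.

Suppose that all $q_i\ge L$ and $R(m)\le C$. For $x\in I$, concavity of $h$ gives
\[
h\Big(\frac1{1+x^2}\Big)\ge\frac{h(x^{-2})}{1+\alpha^2}=\frac{x^{2\alpha-2}}{1+\alpha^2}.
\]
By \eqref{eq:test}, $I$ is covered by the $k$ sets
\[
A_i=\{x\in I:q_i(xe_1)\le C(1+\alpha^2)x^{2-2\alpha}\}.
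\]
Let $x<z$ lie in the same $A_i$. If $z\ge x/\alpha$, apply \eqref{eq:three} at $y=x/\alpha$ and divide by $y^{1-\alpha}$:
\[
\sqrt{\frac{1-\alpha}{C(1+\alpha^2)}}\le\alpha^{1-\alpha}+\alpha^{-\alpha}(x/z)^\alpha .
\]
Thus $2\alpha\ln(z/x)\le\ln C+o(1)$, uniformly in $x$, $z$ and $q_i$. The same bound is immediate if $z<x/\alpha$.

In the coordinate $2\alpha\ln x$, each $A_i$ therefore has diameter at most $\ln C+o(1)$, while $I$ has length $\ln(1/\eps)-o(1)$. For small $\alpha$ this contradicts $k\ln C<\ln(1/\eps)$. So $R_k(L)\ge C$ and $\kappa_k\ge C-o(1)$. Letting $C\uparrow\eps^{-1/k}$ completes the proof.\hfill$\blacksquare$

\subsection*{E. Proof of Theorem \ref{thm:link}}
\emph{Sufficiency.}
Let $L$ be bounded and $\delta>0$. Put $L'=\delta\lceil L/\delta\rceil$ and $v=R(L)+\delta$. Let $\mathcal Y$ be the finite range of $L'$, and let $\mathcal S$ be the simplex of laws on $\mathcal Y$.

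The set $\mathcal K$ of laws of $L'(x)$ under $\cP$ is convex. By Lemma~\ref{lem:atom} it meets the relative interior of $\mathcal S$. The set $\mathcal B=\{F\in\mathcal S:\rho(F)>v\}$ is convex by \eqref{eq:qc}, open in $\mathcal S$, and disjoint from $\mathcal K$. If $\mathcal B$ is empty, the constant $\psi=\max\mathcal Y$ gives $R_{\rm link}(L)\le v$.

Otherwise, separation gives a nonconstant $\ell:\mathcal Y\to\RR$ with $\E_F\ell\le0$ on $\mathcal K$ and $\E_F\ell\ge0$ on $\mathcal B$. The second inequality is strict. Indeed, a zero in $\mathcal B$ would be a local, hence global, minimum on $\mathcal S$. That minimum would also be attained at a point of $\mathcal K$ in the relative interior of $\mathcal S$, which would force $\ell$ to be constant.

Proposition~\ref{prop:dual} gives a quadratic $q\ge\ell\circ L'$ with $\E q\le0$. Define the nondecreasing function
\[
\psi(t)=\max\{y\in\mathcal Y:\ell(y)\le t\},
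\]
with value $\min\mathcal Y$ when the set is empty. Then $\psi\circ q\ge L'\ge L$ and $\ell\circ\psi\circ q\le q$. So the law of $\psi(q(x))$ never lies in $\mathcal B$, and $R_{\rm link}(L)\le v$. Let $\delta\downarrow0$.

\emph{Necessity.}
Let $Y$ have law $F=\lambda F^0+(1-\lambda)F^1$, with values $y_0<\dots<y_n$; we may assume $n\ge1$. Write $p_j$ and $p^i_j$ for the masses of $F$ and $F^i$. Suppose $\psi\circ q\ge L_{Y,s}$, and put $z_j=\Pi_{jj}^+/(sp_j)$ for $j\ge1$.

At one of the points $\pm e_j/\sqrt{sp_j}$ we have $q\le b+z_j$. Hence $\psi(b+z_j)\ge y_j$. Also $\psi(b)\ge y_0$. Let
\[
a=\sum_j\Pi_{jj}^+=s\sum_{j\ge1}p_jz_j .
\]
For some $i\in\{0,1\}$ we have $s\sum_{j\ge1}p^i_jz_j\le a$. Let $Z$ equal $z_j$ with probability $sp_j^i$, and $0$ with the remaining probability.

Restrict $q$ to the coordinates with $\Pi_{jj}>0$, setting the others to zero. Apply Lemma~\ref{lem:markov} to $Z+a-\E Z$ to obtain a vector $x'$; if $a=0$, take $x'=0$. The law of $\psi(q(x'))$ stochastically dominates $sF^i+(1-s)\delta_{y_0}$, where $\delta_{y_0}$ is the point mass at $y_0$.

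The vector $x'$ is centered and has covariance at most $I$. Use it with probability $s$. With probability $1-s$, use a finitely valued symmetric vector that supplies the missing covariance. The resulting law is in $\cP$. Since $\psi\circ q\ge y_0$ everywhere, Lemma~\ref{lem:code} and the hypothesis give
\[
\rho(F)\ge R_{\rm link}(L_{Y,s})\ge\min_i\rho\big(s^2F^i+(1-s^2)\delta_{y_0}\big).
\]
Let $s\uparrow1$. Lower semicontinuity gives \eqref{eq:qc}.\hfill$\blacksquare$

\end{document}
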